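# Quadratic Convexification of a Wedge Truncated by a Quadric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compact subsets of $\mathbb R^n$ defined by one quadratic inequality, convex or not, and two linear inequalities whose hyperplanes cross. For every such set and every $n\ge2$, we determine all extreme rays of the cone of nonnegative quadratics. The classification of Zhang, Ouyang and Yang for a square truncated by a hyperbola is one planar instance. Another instance is the trust region with two intersecting cuts, for which we obtain all valid inequalities missing from the standard relaxation. Beyond the plane, one new family is needed, the tritangent rays. As a consequence, the lifted convex hull is determined by the linearized quadratic constraint and by four-dimensional projections, and the number four is optimal.

## 1 Introduction

This paper concerns the sets
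$$\mathcal S:=\{w\in\mathbb R^n\mid x_1(w)\ge0,\ x_2(w)\ge0,\ g(w)\ge0\},\qquad n\ge2,$$
where $x_1,x_2$ are affine functions with independent gradients and $g$ is quadratic. We assume throughout that $\mathcal S$ is compact and that the cuts *cross*, meaning that $g>0$ at some point where $x_1=x_2=0$. One example is a ball cut by two hyperplanes that meet in its interior. Another is the nonconvex set
$$\mathcal G:=\{w\in\mathbb R^2\mid w_1\ge\tfrac12,\ w_2\ge\tfrac12,\ w_1w_2\le1\}.$$

Let $K\subset\mathbb R^{n+1}$ consist of the nonnegative multiples of the vectors $(1,w)$ with $w\in\mathcal S$. We identify quadratics on $\mathbb R^n$ with quadratic forms on $\mathbb R^{n+1}$ and with their matrices. Put
$$\mathcal N:=\{q\mid q\ge0\text{ on }K\},\qquad \mathcal K(K):=\operatorname{cone}\{zz^\top\mid z\in K\}.$$
These closed convex cones are dual to each other. The lifted convex hull $\bar{\mathcal C}(\mathcal S)$ is the section $Y_{00}=1$ of $\mathcal K(K)$. Its irreducible valid inequalities therefore correspond to the extreme rays of $\mathcal N$.

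The closest earlier work is that of Zhang, Ouyang and Yang [1]. They show that the extreme rays for $\mathcal G$ are affine squares, boundary products, the hyperbola ray, lifted tangent rays and bitangent rays, and they deduce a semidefinite formulation. Their papers [2, 3] treat an unbounded planar region and a model with two switching variables. The argument in [1] counts roots of univariate polynomials along the boundary, which confines it to the plane.

In arbitrary dimension, most work concerns the ball. The Shor relaxation with RLT and SOC-RLT constraints is exact for one cut [4], for two parallel cuts [5], and for any number of non-intersecting cuts [6]. For the ball without cuts, the facial structure of $\mathcal N$ is determined in [7]. With two crossing cuts the relaxation has a gap [5], although each individual objective can be optimized in polynomial time [8, 9]. Further valid inequalities were found in [10]. To our knowledge, a complete list has not been available.

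Our first contribution is the classification of the extreme rays of $\mathcal N$, exposed or not, for every set $\mathcal S$ above. The five families of [1] extend to all dimensions, and exactly one further family appears. Two facts replace root counting. On the subspace where the cuts meet, every extreme ray other than $g$ restricts to a single square. Moreover, apart from explicit exceptions, an extreme ray has exactly one zero at which its gradient is proportional to that of $g$.

Our second contribution is a dimension reduction. Every valid inequality for $\bar{\mathcal C}(\mathcal S)$ follows from the linearization of $g\ge0$ and from inequalities in four variables. Three variables do not suffice. Unlike [1], we do not claim a finite semidefinite formulation.

Section 2 contains the classification, Section 3 applies it to the lifted convex hull, and Section 4 concludes.

## 2 Extreme-ray classification of the nonnegativity cone

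We first choose coordinates and state the theorem. After some preparation, we verify the listed rays and then show that there are no others.

### 2.1 Main theorem

On $\mathbb R^{n-1}$ let $\langle v,v'\rangle:=v_0v_0'-\sum_{j=1}^{n-2}v_jv_j'$. A nonzero vector $v$ is *timelike*, *lightlike* or *spacelike* if $\langle v,v\rangle$ is positive, zero or negative, respectively. Let $L:=\{v\mid v_0\ge0,\ \langle v,v\rangle\ge0\}$, and write $|v|:=\sqrt{\langle v,v\rangle}$ for $v\in L$.

For timelike $a$, the reverse Cauchy–Schwarz inequality $\langle a,v\rangle^2\ge\langle a,a\rangle\langle v,v\rangle$ holds, with equality only for $v\in\mathbb Ra$. For $\rho>0$ we have
$$\inf\{\langle a,v\rangle\mid v\in L,\ |v|\ge\rho\}=\begin{cases}\rho|a|,&a\in L,\\-\infty,&a\notin L.\end{cases}\tag{1}$$

**Lemma 2.1.** *After a positive rescaling of $x_1$ and $x_2$, there are linear coordinates $z=(v,x)\in\mathbb R^{n-1}\times\mathbb R^2$ and a number $\gamma>-1$ such that*
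$$g=\langle v,v\rangle-Q(x),\qquad Q(x):=x_1^2+2\gamma x_1x_2+x_2^2,\qquad K=\{x\ge0,\ v\in L,\ g\ge0\}.$$

*Proof.* Let $w_0$ be the homogenizing coordinate and let $W:=\{x=0\}$. The crossing assumption gives a point of $W$ where $g>0$. Compactness along lines through this point makes $g$ negative definite on $W\cap\{w_0=0\}$. Completing squares gives $g=\langle v,v\rangle-Q(x)$ for some binary form $Q$, and $w_0|_W=\langle\omega,\cdot\rangle$ with $\omega\in L$ timelike.

Fix a nonzero $x\ge0$. Since $\mathcal S$ is bounded, $w_0$ does not take arbitrarily small positive values on $\{v\mid g(v,x)\ge0\}$. Hence this set does not contain $\mathbb R\omega$, and so $Q(x)>0$. It also follows that $w_0>0$ on its component in $L$ and $w_0\le0$ on its component in $-L$. Finally, rescale $x_1$ and $x_2$. ∎

The cone $K$ is convex exactly when $\gamma\le1$. The set $\mathcal G$ has $n=2$ and $\gamma=7$. We identify $W$ with $\mathbb R^{n-1}$ and write $e_1,e_2$ for the unit vectors of $\mathbb R^2$. Define
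$$K_i:=K\cap\{x_{3-i}=0\},\quad B:=K\cap\{x_1+x_2=1\},\quad \Gamma:=B\cap\{g=0\},\quad\Gamma^\circ:=\Gamma\cap\{x_1x_2>0\}.$$
Thus $K_1,K_2$ are the flat sides and $\Gamma$ is the curved boundary. The cone over $B$ is dense in $K$.

Let $K^*$ and $K_i^*$ be the cones of linear forms nonnegative on $K$ and on $K_i$, the latter taken on $\operatorname{span}K_i$. By (1) and the reverse Cauchy–Schwarz inequality, their extreme rays are as follows, where $a$ ranges over $L\setminus\{0\}$.

- For $K_i^*$, they are $x_i$ and $\langle a,v\rangle-|a|x_i$.
- For $K^*$, they are $x_1$, $x_2$ and $\langle a,v\rangle-|a|b(x)$. Here $b=x_1+x_2$ if $\gamma\ge1$, and $b=Q(\xi,\cdot)$ with $\xi\ge0$, $Q(\xi)=1$ if $\gamma<1$.

We write $q(\cdot,\cdot)$ for the symmetric bilinear form of $q$, and $T_z:=g(z,\cdot)$. Suppose that $z\in\Gamma$, that $q(z,\cdot)=\lambda T_z$, and that
$$M:=q-\lambda g$$
is positive semidefinite (PSD) on $\ker T_z$. We call $(z,p)$ a *tangency* of $q$ in either of two situations:

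- $z\in\Gamma^\circ$ and $p=z$;
- $z\in K_i$, and $p\in\ker T_z$ satisfies $x(p)=e_{3-i}$ and $M(p)=0$.

The second situation corresponds to the triple contacts at the ends of the arc in [1].

Two of the families below consist of forms
$$q=\ell^2+\sum_{i=1}^2\bigl(2x_i\tau_i+r_ix_i^2\bigr)-2c\,x_1x_2,\tag{2}$$
where
$$\ell=\langle s,v\rangle-m_1x_1-m_2x_2,\qquad\tau_i=\langle a_i,v\rangle-|a_i|(x_i-x_{3-i}),\qquad a_i\in L,\quad r_i\ge0.$$
Since $\sqrt Q\ge|x_1-x_2|$ for $x\ge0$, both $\tau_i$ are nonnegative on $K$. When $a_1$ and $a_2$ are timelike, we put
$$u_i:=a_i/|a_i|,\qquad z_i:=(u_i,e_i),\qquad\tilde v:=v-x_1u_1-x_2u_2,\qquad d:=\tilde v(p).$$

**Theorem 2.2 (Extreme rays of $\mathcal N$).** *A ray of quadratic forms is an extreme ray of $\mathcal N$ if and only if it is spanned by one of the following.*

**(i)** *A square $\ell^2$, where the linear form $\ell$ changes sign on $K$ or is extreme in $K^*$.*

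**(ii)** *A product $x_i\ell$, where $\ell$ is extreme in $K^*$.*

**(iii)** *The quadric ray $g$, unless $(n,\gamma)=(2,1)$, in which case $\mathcal S$ is a triangle.*

**(iv)** *A lifted tangent ray. This is a form (2) that has a tangency and satisfies*
$$a_1\ne0,\qquad a_2\ne0,\qquad a_1+a_2\text{ is timelike},\tag{3}$$
*together with $\ell=0$ and $r_1r_2=r_1|a_1|=r_2|a_2|=0$. If $\gamma=1$, then $a_1,a_2$ must also be linearly independent.*

**(v)** *A bitangent ray. Up to exchange of the indices, this is a form*
$$x_1T_z+\alpha^*\ell^2,\qquad\alpha^*:=\sup_{K\cap\{\ell\ne0\}}\frac{-x_1T_z}{\ell^2},$$
*where $z\in\Gamma$, $\ell(z)=0$ and $0<\alpha^*<\infty$. In addition, either the linear form $\ell$ changes sign on $K_2$, or $z\notin K_2$ and $\ell$ restricts to an extreme ray of $K_2^*$.*

**(vi)** *A tritangent ray. This is a form (2) that has a tangency $(z,p)$, satisfies (3) and $r_1=r_2=0$, and has the following properties:*

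- *$s$ is nonzero and not timelike;*
- *for each $i$, $\langle s,a_i\rangle=m_i|a_i|$, and $m_i=0$ if $s\in\mathbb Ra_i$;*
- *$\ell(p)\ne0$;*
- *$d\notin\mathbb Rs$ if both $a_i$ are timelike.*

*Every member of $\mathcal N$ is a conic combination of these forms.*

We add four comments.

First, for $\mathcal G$ the families (i)–(v) are those of [1, Theorem 2.1], and we have kept the names used there for (iv) and (v). Family (vi) is empty when $n=2$. For the quarter disc, the inequalities [10, (25b)] are lifted tangent rays.

Second, nonnegativity is not assumed in (iv) and (vi). Their definitions involve only finitely many algebraic conditions on the parameters and one semidefiniteness condition at $z$.

Third, the tangency equations can be solved explicitly. Consider a tritangent ray with timelike $a_i$ and $z=(v,\xi)\in\Gamma^\circ$, scaled so that $\lambda=1$. Put $\delta_i:=\langle u_i,d\rangle$. Equation (10) below gives a scalar $\nu$ with
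$$|a_i|=1-\nu\,\delta_{3-i}/\xi_i,\qquad\langle s,d\rangle s=d+\nu(\delta_2u_1+\delta_1u_2),$$
and $q(z)=0$ fixes $c$. The ray is thus determined by its three contacts $z_1,z,z_2$ and by $\nu$.

Fourth, tritangent rays do occur. On the quarter ball $\{\|w\|\le1,\ w_1,w_2\ge0\}$ with $n\ge4$, take $x=(w_1,w_2)$ and $v=(w_0,w_3,\dots,w_n)$, and let
$$q_*:=(2w_4-w_1-w_2)^2+6w_1(1+w_3)+6w_2(1-w_3)-19w_1w_2.$$
Write $\ell=2w_4-w_1-w_2$ and $t=\sqrt{w_1w_2}$. The two middle terms add up to at least
$$12t\sqrt{1-w_3^2}\ \ge\ 12t\sqrt{w_1^2+w_2^2+w_4^2}\ \ge\ 4t(2w_1+2w_2+w_4).$$
Hence $q_*\ge(\ell+t)^2+10t(w_1+w_2-2t)\ge0$. Equality holds at $\frac13(2,2,0,1,0,\dots,0)$. The optimality conditions make this zero a tangency, and $\ell\ne0$ there. The vectors $a_1,a_2$ are lightlike and orthogonal to $s$, so $q_*$ belongs to (vi). Its matrix has rank five.

### 2.2 Road map of the proof

We say that $h$ is *dominated* by $q$ on a set if $|h|$ is at most a constant multiple of $q$ there. A nonzero $q\in\mathcal N$ is extreme exactly when it dominates only its own multiples on $B$. This test plays the role of the multiplicity-dominance principle of [1].

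Let $\mathcal E\subseteq\mathcal N$ be the convex cone generated by $g$, the squares, and the products $x_i\ell$ with $\ell\in K^*$. We settle the extreme rays in $\mathcal E$ below. Section 2.3 determines which forms are dominated near a tangency. Section 2.4 brings the remaining rays into the form (2) and controls domination elsewhere. Sections 2.5 and 2.6 prove the two directions of the theorem.

We use three classical results.

- **S-lemma** [11]. If a form $C$ is nonnegative on $L$, then $C-\lambda\langle\cdot,\cdot\rangle$ is PSD for some $\lambda\ge0$.
- **Diananda's theorem** [12]. A form nonnegative on $\mathbb R_+^j\times\mathbb R^k$, $j\le4$, is a PSD form plus a nonnegative combination of products of the first $j$ coordinates. The case $k>0$ reduces to $k=0$ by minimizing over the free variables.
- **Straszewicz's theorem** [13, Theorem 18.6]. The exposed points of a compact convex set are dense among its extreme points. This applies to a base of $\mathcal N$, which is a closed pointed cone.

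**Lemma 2.3.** *Let $K'$ be one of $L,K_1,K_2,K$, and let $\ell$ be a nonzero linear form on its span. Then $\ell^2$ is extreme among the forms nonnegative on $K'$ if and only if $\ell$ changes sign on $K'$ or one of $\pm\ell$ is extreme in $(K')^*$.*

*Proof.* A nontrivial splitting $\ell=\ell'+\ell''$ in $(K')^*$ gives the splitting $\ell^2=\ell\ell'+\ell\ell''$. This proves necessity.

Now let $0\le h\le\ell^2$ on $K'$. If $\ell$ changes sign, its kernel meets the interior of $K'$, which is connected. Then $h$ vanishes to second order on an open piece of that kernel, so $h\in\mathbb R\ell^2$.

Suppose next that $\ell$ is extreme in $(K')^*$ and that $K'$ is convex. For $z,z'\in K'$ with $\ell(z)=\ell(z')=1$, we have
$$2h(z,z')=h(z+z')-h(z)-h(z')\in[-2,4].$$
So $h(z,\cdot)$ is dominated by $\ell$ and is a multiple of it. Such points $z$ span the space, whence $h\in\mathbb R\ell^2$.

There remains $K'=K$ with $\gamma>1$. If $\ell=x_i$, then $h$ vanishes to second order on a side and we are done. If $\ell=\langle a,v\rangle-|a|(x_1+x_2)$, the convex case applied to both sides gives $h=\alpha\ell^2+\beta x_1x_2$. The infimum of $\ell$ over a slice of $B$ with fixed $x$ is $|a|(\sqrt Q-1)=O(x_1x_2)$. Hence $\beta=0$. ∎

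**Proposition 2.4.** *The extreme rays of $\mathcal N$ that lie in $\mathcal E$ are exactly those in (i)–(iii).*

*Proof.* Such a ray is spanned by a generator of $\mathcal E$. Lemma 2.3 covers squares. Every nonnegative summand of $x_i\ell$ vanishes on a side and so equals $x_i\ell'$ with $\ell'\in K^*$. This covers products.

Every summand of $g$ vanishes on an open set of smooth real points of $\{g=0\}$. It is therefore a multiple of $g$ when $g$ has rank at least three. The only other case is $(n,\gamma)=(2,1)$, where $g=(v-x_1-x_2)^2+2(x_1+x_2)(v-x_1-x_2)$. ∎

### 2.3 Stationary zeros and local domination

At each point of $B$, the active constraints among $g,x_1,x_2$ have independent gradients. Hence a zero $z\in B$ of $q\in\mathcal N$ satisfies
$$q(z,\cdot)=\lambda T_z+\mu_1x_1+\mu_2x_2,\tag{4}$$
with unique nonnegative multipliers that vanish for inactive constraints. Adapting a term from [3], we call $z$ *stationary* if $\mu_1=\mu_2=0$. This is automatic when $x_1x_2>0$.

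We need coordinates adapted to a point $z=(v,x)\in\Gamma$. Put
$$\bar z:=\frac{(v,-x)}{2Q(x)},\qquad E:=\ker T_z\cap\ker T_{\bar z},\qquad E_0:=E\cap W.$$
Then $g(\bar z)=0$, $g(z,\bar z)=1$ and $\ker T_z=\mathbb Rz\oplus E$. The space $E_0=v^\perp$ is a hyperplane of $E$, and $g$ is negative definite on it.

Up to scaling, the points near $z$ are
$$z'=z+y+\tfrac12(\eta-g(y))\bar z,\qquad y\in E,\quad\eta=g(z').$$
Locally, $K$ is given by $\eta\ge0$, together with $x_{3-i}(y)\ge0$ if $z\in K_i$. If $h(z,\cdot)=\lambda'T_z$ and $H:=h-\lambda'g$, then
$$h(z')=(\lambda'+o(1))\,\eta+H\bigl(y-\tfrac12g(y)\bar z\bigr).\tag{5}$$

Setting $\eta=0$ shows that $M=q-\lambda g$ is PSD on $\ker T_z$ at every stationary zero $z\in\Gamma$ of $q\in\mathcal N$. Let $R$ be the null space of this restriction. If $q|_W$ is PSD and $\lambda>0$, then $M$ is positive definite on $E_0$, so $\dim R\le2$.

A *ruling* is a plane $\{(u(x),x)\mid x\in\mathbb R^2\}$ on which $g$ vanishes, where $u(x)=x_1u_1+x_2u_2$ and $u_1,u_2\in L$. By continuity, a plane through a point of $\Gamma$ is a ruling whenever $g$ vanishes on it and it projects onto the $x$-plane.

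**Lemma 2.5.** *Let $q\in\mathcal N\setminus\mathcal E$. Every stationary zero of $q$ lies in $\Gamma$, and its form $M$ is not PSD. If $q$ has two stationary zeros, then $q$ vanishes on a ruling.*

*Proof.* If $g(z)>0$, then $q(z,\cdot)=0$. So $q(y)=q(z+y)\ge0$ for small $y$ in a half-space, and $q$ is PSD, a contradiction. Also, $M$ is not PSD because $q=M+\lambda g\notin\mathcal E$.

Let $z'\ne z$ be stationary with multiplier $\lambda'$. Symmetry gives $(\lambda-\lambda')g(z,z')=0$. If $g(z,z')\ne0$, then $M(z',\cdot)=0$ and $\mathbb R^{n+1}=\ker T_z\oplus\mathbb Rz'$, which makes $M$ PSD. Thus $g(z,z')=q(z,z')=0$. The reverse Cauchy–Schwarz inequality then forces $x(z)\ne x(z')$. So $z$ and $z'$ span a ruling on which $q$ vanishes. ∎

**Lemma 2.6.** *If $q\in\mathcal N$ vanishes on a ruling and $C:=q|_W$, then*
$$q=C(v-u(x))+2\langle\lambda_1x_1u_1+\lambda_2x_2u_2,\ v-u(x)\rangle,\qquad\lambda_1,\lambda_2\ge0,$$
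*and the second term belongs to $\mathcal N$. If $\gamma\ne1$, then $\lambda_1=\lambda_2$. If $\gamma=1$, then $u_1=u_2$ and the second term belongs to $\mathcal E$.*

*Proof.* Expanding in $v$ gives $q=C(v-u(x))+2\langle a(x),v-u(x)\rangle$ with $a$ linear. For nonzero $x\ge0$, the point $u(x)$ minimizes $q$ on its slice of $K$. Hence $a(x)\in\mathbb R_+u(x)$, and the second term is nonnegative by (1).

We have $|u_i|=1$ and $\langle u_1,u_2\rangle=\gamma$. If $\gamma\ne1$, then $u_1,u_2$ are independent, which forces $\lambda_1=\lambda_2$. If $\gamma=1$, they coincide, and the second term is $2(\lambda_1x_1+\lambda_2x_2)(\langle u_1,v\rangle-x_1-x_2)$. ∎

**Lemma 2.7 (Local domination).** *Let $q\in\mathcal N$ have $q|_W$ PSD, and let $z\in\Gamma$ be a stationary zero with $\lambda>0$ and $M$ not PSD. Suppose that $q$ vanishes on no ruling through $z$. Then one of the following holds.*

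**(a)** *$R=\mathbb Rz$. A form $h$ is dominated by $q$ near $z$ in $K$ if and only if $h(z,\cdot)=\lambda'T_z$ for some $\lambda'\in\mathbb R$.*

**(b)** *The point $z$ lies on a side, and $R=\operatorname{span}(z,p)$ for a tangency $(z,p)$. A form $h$ is dominated by $q$ near $z$ in $K$ if and only if, for some $\lambda'$,*
$$h(z,\cdot)=\lambda'T_z\quad\text{and}\quad(h-\lambda'g)(p,\cdot)\in\mathbb RT_z.$$

*Proof.* On $\eta=0$ we have $q=O(\|y\|^2)$. So a dominated form satisfies $h(z,\cdot)=\lambda'T_z$ in all cases. If $R=\mathbb Rz$, then $q$ is comparable to $\eta+\|y\|^2$ by (5), and (a) follows.

Otherwise $R=\operatorname{span}(z,p')$ with $p'\in E\setminus E_0$, and $M(p',\cdot)=\rho T_z$ for some $\rho$. The vectors $x(z)$ and $x(p')$ are independent. Thus $g(p')\ne0$, since otherwise $R$ would be a ruling of zeros. Write $y=tp'+y_0$ with $y_0\in E_0$. If $z$ lies on a side, choose the sign of $p'$ so that the linear constraint reads $t\ge0$.

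Suppose that $\rho=0$. For $\eta=0$ and $y=tp'+t^2y_1$ with $y_1\in E_0$, formula (5) gives
$$q=t^4M\bigl(y_1-\tfrac12g(p')\bar z\bigr)+o(t^4).$$
So $M$ is PSD on $E_0+\mathbb R\bar z$. This space is complementary to $R$, which lies in the kernel of $M$. Hence $M$ is PSD, a contradiction.

Therefore $\rho\ne0$, and
$$q=(\lambda+o(1))\eta+M(y_0)-\rho g(p')t^3+o\bigl(\|y_0\|^2+|t|^3\bigr).$$
Nonnegativity forces $z$ onto a side and makes $q$ comparable to $\eta+\|y_0\|^2+t^3$. By (5), $h$ is dominated exactly when $H(tp'+y_0)=O(\|y_0\|^2+t^3)$. Taking first $y_0=0$ and then $\|y_0\|=t^{3/2}$, we see that this holds exactly when $H(p',\cdot)$ vanishes on $E$. Normalizing $p'$ modulo $z$ gives (b). ∎

### 2.4 Reduction to a single square

**Lemma 2.8.** *For each $q\in\mathcal N$ there is $\lambda\ge0$ such that $q-\lambda g$ belongs to $\mathcal N$ and is PSD on $W$.*

*Proof.* By the S-lemma, there is a least $\lambda\ge0$ for which $q':=q-\lambda g$ is PSD on $W$. We may assume $\lambda>0$. If $g$ were positive definite on the kernel of $q'|_W$, then $\lambda$ could be decreased. So this kernel contains some $\omega\ne0$ with $\langle\omega,\omega\rangle\le0$. We then have $q'(z+t\omega)=q'(z)+2t\,b(x)$ for a linear form $b$.

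Let $z\in B$. If $\omega$ is spacelike, the line $z+\mathbb R\omega$ meets $B$ in a segment whose ends lie in $\Gamma$. At those ends $q'=q\ge0$, so $q'(z)\ge0$.

If $\omega$ is lightlike, take $\omega\in L$. Nonnegativity of $q(z+t\omega)$ as $t\to\infty$ gives $b(x)+\lambda\langle\omega,v\rangle\ge0$ on $B$. By (1), $b(x)\ge0$. Since $z\in\Gamma+\mathbb R_+\omega$, again $q'(z)\ge0$. ∎

**Proposition 2.9.** *If $q$ is extreme in $\mathcal N$ and is not a multiple of $g$, then $q|_W=\langle s,\cdot\rangle^2$ for some $s$, possibly zero.*

*Proof.* The multiples of $g$, together with the forms having the stated property, make up a closed set. By Straszewicz's theorem we may assume that $q$ is exposed. The claim is clear for generators of $\mathcal E$, so let $q\notin\mathcal E$.

By Lemma 2.8, $C:=q|_W$ is PSD. If $q$ vanishes on a ruling, then Lemma 2.6 and extremality give $C=0$. Otherwise, by Lemma 2.5, $q$ has at most one zero in $B$ with $x_1x_2>0$.

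An exposing functional lies in $\mathcal K(K)$, so it is a sum of evaluations at zeros of $q$. If these zeros lay in a hyperplane $\{\ell=0\}$, then $q$ would be a multiple of $\ell^2$. Hence they span $\mathbb R^{n+1}$.

The zeros with $x=0$ lie in $\ker C$. By convexity, two zeros with the same $x$ differ by an element of $\ker C$. At most three values of $x$ occur among the zeros in $B$. Consequently $n+1\le\dim\ker C+3$, that is, $\operatorname{rank}C\le1$. ∎

**Lemma 2.10.** *Every $q\in\mathcal N$ with $q|_W=\langle s,\cdot\rangle^2$ can be written as (2) with*
$$\inf_{K_i\cap B}(\ell^2+2\tau_i)=0,\qquad i=1,2.\tag{6}$$
*For $a_i\ne0$, condition (6) is equivalent to the following: $\langle s,a_i\rangle=m_i|a_i|$, and $m_i=0$ if $a_i$ is lightlike and $s\in\mathbb Ra_i$.*

*Proof.* On $K_i\cap B$ write $q=\langle s,v\rangle^2+2\langle b,v\rangle+\beta$, and let $r_i\ge0$ be its infimum. This convex function is finite everywhere. Fenchel duality with dual attainment [13, Theorem 31.1] therefore gives $m_i$ such that the affine minorant
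$$2\langle b+m_is,v\rangle+\beta-m_i^2$$
has the same infimum. By (1), $a_i:=b+m_is$ lies in $L$, and the minorant equals $2\tau_i+r_i$. So $q=\ell^2+2\tau_i+r_i$ on $K_i\cap B$. A form vanishing on both sides is a multiple of $x_1x_2$, which proves (2) and (6).

If $a_i$ is timelike, then (6) says that $\ell$ vanishes at the unique zero $(a_i/|a_i|,e_i)$ of $\tau_i$.

Let $a_i$ be lightlike. A sequence with $\tau_i\to0$ goes to infinity in the direction $a_i$, so (6) requires $\langle s,a_i\rangle=0$. Given this, either $s\in\mathbb Ra_i$ or $s$ is spacelike. In the first case (6) means $m_i=0$. In the second case (6) always holds: fix the component of $v$ along $s$ so that $\ell=0$, and apply (1) inside $s^\perp$. ∎

For a form (2), restricting $q(z,\cdot)=\lambda T_z$ to $W$ gives
$$\lambda\,v(z)=\ell(z)s+x_1(z)a_1+x_2(z)a_2.\tag{7}$$
If moreover $z\in K_i\cap\Gamma$, then $q(z)=0$ forces $\ell(z)=r_i=0$, and so $a_i=\lambda v(z)$.

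**Lemma 2.11 (Domination away from stationary zeros).** *Let $q\in\mathcal N\setminus\mathcal E$ have the form (2). Then no nonzero $\omega\in L$ is orthogonal to all of $s,a_1,a_2$. If $U$ is open in $B$ and contains all stationary zeros, then $x_1x_2$, $\ell^2$, $x_i\tau_i$ and $r_ix_i^2$ are dominated by $q$ on $B\setminus U$.*

*Proof.* If such an $\omega$ existed, $q$ would be invariant under translation by $\omega$. The set $K+\mathbb R\omega$ contains $\{x\ge0,\ \langle\omega,v\rangle>0\}$, so Diananda's theorem would give $q\in\mathcal E$.

The other terms of (2) are nonnegative on $K$, so it suffices to dominate $x_1x_2$. Suppose that $q/(x_1x_2)\to0$ along a sequence in $B\setminus U$. By (2), the forms $\ell,\tau_1,\tau_2$ are bounded along it. The sequence is then bounded, since a limiting direction would be a vector $\omega$ as above.

A limit point $z\in B\setminus U$ is a zero that is not stationary, so some $\mu_j$ in (4) is positive. Choose local coordinates at $z$ that include the active constraint functions. In them $\partial q/\partial x_j\ge\mu_j$ near $z$. Integrating from $x_j=0$ gives $q\ge\mu_jx_j$ near $z$ in $K$, a contradiction. ∎

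### 2.5 Validity and extremality of the remaining families

**Proposition 2.12.** *Every bitangent ray is an extreme ray of $\mathcal N$.*

*Proof.* The form $q=x_1T_z+\alpha^*\ell^2$ is nonnegative by the choice of $\alpha^*$. Let $q=q'+q''$ in $\mathcal N$. Lemma 2.3, applied on $K_2$, gives $q'=\beta\ell^2+x_1\Lambda$ for a linear form $\Lambda$. The multipliers in (4) are nonnegative and additive, so $q'(z,\cdot)=\lambda'T_z$ with $0\le\lambda'\le x_1(z)/2$.

If $x_1(z)>0$, it follows that $\Lambda(z)=0$ and $\Lambda\in\mathbb RT_z$.

If $x_1(z)=0$, then $q'$ and $q''$ are PSD on $\ker T_z$, where their sum is $\alpha^*\ell^2$. So $x_1\Lambda$ is a multiple of $\ell^2$ on $\ker T_z$. Now $T_z\ge0$ on $K_2$, while $\ell$ changes sign there. Hence $\ell\notin\operatorname{span}(x_1,T_z)$, and again $\Lambda\in\mathbb RT_z$.

Thus $q'$ and $q''$ lie in the pointed planar cone $\mathcal N\cap\operatorname{span}(\ell^2,x_1T_z)$. By minimality of $\alpha^*$, the form $q$ lies on a boundary ray of this cone. So $q$ is extreme. ∎

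**Lemma 2.13.** *Every form $q$ in (iv) or (vi) belongs to $\mathcal N$. At its tangency, $\lambda>0$ and $M$ is not PSD.*

*Proof.* Since $s$ is not timelike, some nonzero $\omega\in L$ is orthogonal to $s$. If $z\in\Gamma^\circ$, pairing (7) with $\omega$ and using (3) gives $\lambda>0$. If $z\in K_i$, the relation $a_i=\lambda v(z)$ gives the same.

There is a timelike $\omega'\in L$ with
$$M(\omega')=\langle s,\omega'\rangle^2-\lambda\langle\omega',\omega'\rangle<0.$$
Indeed, take $\omega'=\omega+\varepsilon(1,0,\dots,0)$. The first term is $O(\varepsilon^2)$, whereas $\langle\omega',\omega'\rangle\ge2\varepsilon\omega_0$.

Consider the subset $\Omega:=\{g=0,\ q<0\}$ of projective space. It misses $\ker T_z$, where $M\ge0$. The other points of the quadric are parameterized by $\bar z+y-\frac12g(y)z$ with $y\in E$. At such a point $q$ takes the value $M(\bar z+y)$, which is convex in $y$. Therefore $\Omega$ is connected.

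The image of $\Gamma^\circ$ is open in the quadric. Its boundary comes from $K_1\cup K_2$, where $q\ge0$ by (2). So $\Omega$ is either contained in this image or disjoint from it. Now reflect $z$ in $\omega'$:
$$\hat z:=z-2\frac{\langle\omega',v(z)\rangle}{\langle\omega',\omega'\rangle}\,\omega'.$$
Then $g(\hat z)=0$ and $q(\hat z)=M(\hat z)<0$. Since $x(\hat z)=x(z)$ and $v(\hat z)\in-L$, we have $\hat z\notin\pm K$. Hence $\Omega$ misses $\Gamma^\circ$, and $q\ge0$ on $\Gamma$.

Finally, $B=\Gamma+\mathbb R_+\omega$, and on $B$ the form $q$ is nondecreasing in the direction $\omega$. ∎

**Proposition 2.14.** *Every form $q$ in (iv) or (vi) is extreme in $\mathcal N$.*

*Proof.* Suppose first that $q$ vanishes on a ruling through $z$. In (vi), $\ell$ would vanish at both points $(u_i,e_i)$, hence on the whole ruling. The ruling lies in $R$ and $\dim R\le2$, so it contains $p$. This contradicts $\ell(p)\ne0$.

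In (iv), Lemma 2.6 gives $a_i=\lambda_iu_i$, so $\gamma\ne1$. Every nonnegative summand of $q$ vanishes on $W$ and on the ruling. By the same lemma it is a multiple of $q$.

We may therefore apply Lemma 2.7. Let $h$ be dominated by $q$. After subtracting a multiple of $q$, we have
$$h(z,\cdot)=0,\qquad h(p,\cdot)=\rho T_z,\tag{8}$$
with $\rho=0$ if $p=z$. We must show that $h=0$.

*The shape of $h$.* Lemma 2.3 on $L$ gives $h|_W=\alpha\langle s,\cdot\rangle^2$, where we set $\alpha=0$ if $s=0$. So $h-\alpha\ell^2=x_i\Lambda$ on $K_i$ for a linear form $\Lambda$.

If $r_i=0$, then $|\Lambda|\le\kappa(\ell^2+2\tau_i)$ on $K_i\cap B$ for some constant $\kappa$. By (6) there are points $y_j\in K_i\cap B$ along which $\ell$ and $\tau_i$, and hence $\Lambda$, tend to zero. For $y\in K_i\cap B$, evaluate the bound at $(1-\varepsilon)y_j+\varepsilon y$. Let $j\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $|\Lambda|\le2\kappa\tau_i$. Since $\tau_i$ is extreme in $K_i^*$, we get $\Lambda\in\mathbb R\tau_i$.

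If $r_i>0$, then $\ell=0$ and $a_i$ is lightlike. Letting $v\to\infty$ shows that $\Lambda|_W$ is dominated by $\langle a_i,\cdot\rangle$ on $L$, so it is a multiple of that form. Altogether,
$$h=\alpha\ell^2+2\beta_1x_1\tau_1+2\beta_2x_2\tau_2+b(x),$$
where the binary form $b$ satisfies $b(e_i)=0$ whenever $r_i=0$.

It suffices to prove $\alpha=\beta_1=\beta_2=0$. Indeed, (8) then puts $x(z)$ and $x(p)$ in the kernel of $b$. If $z$ lies on a side, these vectors are independent. If $z\in\Gamma^\circ$, we use that $b(e_i)=0$ for some $i$. Either way $b=0$.

When $z$ lies on a side, assume $z\in K_1$. Restricting (8) to $W$ gives
$$\begin{aligned}&\alpha\ell(p)s+\beta_1x_1(z)a_1+\beta_2x_2(z)a_2=0&&\text{if }z\in\Gamma^\circ,\\&\beta_1=0,\quad\alpha\ell(p)s-(\rho/\lambda)a_1+\beta_2a_2=0&&\text{if }z\in K_1.\end{aligned}\tag{9}$$

*Case 1: some $a_i$ is lightlike.* We may take $i=2$, since $a_1$ is timelike when $z\in K_1$. By (3), $a_1$ and $a_2$ are independent. If $s=0$ or $s\notin\operatorname{span}(a_1,a_2)$, then (9) finishes the proof.

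Otherwise $\langle s,a_2\rangle=0$ forces $s\in\mathbb Ra_2$, and so $m_2=0$. Now (9) gives $\beta_1=\rho=0$. Thus $h=\alpha\ell^2+x_2\Lambda$ with $\Lambda\in\operatorname{span}(\ell,x_1)$, and $h(p,\cdot)=0$. The forms $\ell,x_1,x_2$ are independent, and differentiating in $x_2$ gives $\Lambda(p)=0$. Then $\alpha\ell(p)^2=h(p)=0$. So $\alpha=0$, and $\beta_2=0$ by (9).

*Case 2: both $a_i$ are timelike.* Here $p=x_1(p)z_1+x_2(p)z_2+d$ and $\ell(p)=\langle s,d\rangle$. Put $\delta_i:=\langle u_i,d\rangle$. Each $H\in\{h,M\}$ satisfies
$$H(z_i)=0,\qquad H(z_i,\cdot)|_W=\kappa_i\langle u_i,\cdot\rangle,\qquad H(z,\cdot)=0,\qquad H(p,\cdot)=\rho_HT_z,$$
with $\kappa_i=\beta_i|a_i|$ for $h$ and $\kappa_i=|a_i|-\lambda$ for $M$. Define
$$\theta^H:=-(x_1(z)\kappa_1,\ x_2(z)\kappa_2)\ \text{ if }z\in\Gamma^\circ,\qquad\theta^H:=(\rho_H,\,-\kappa_2)\ \text{ if }z=z_1.$$
We claim that
$$H(d,\cdot)|_W=\langle\theta_1^Hu_1+\theta_2^Hu_2,\ \cdot\,\rangle,\qquad\theta_1^H\delta_1=\theta_2^H\delta_2.\tag{10}$$
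The first identity is the restriction of $H(p,\cdot)=\rho_HT_z$ to $W$. For $z\in\Gamma^\circ$, the second follows from the two equations
$$0=H(z,z_i)=x_{3-i}(z)H(z_1,z_2)+\kappa_i\delta_i.$$
For $z=z_1$, it follows from $\kappa_2\delta_2=H(p,z_2)=\rho_H\,g(z_1,z_2)$ and $0=T_z(p)=g(z_1,z_2)+\delta_1$.

Suppose that $\delta_1=\delta_2=0$. Then $M$ vanishes on $\operatorname{span}(z_1,z_2)$. If $z=z_1$, the last equation gives $g(z_1,z_2)=0$. If $z\in\Gamma^\circ$, this plane meets $\ker T_z$ in a nonzero vector of $R=\mathbb Rz$. It thus contains $z$, and $g(z)=0$ again gives $g(z_1,z_2)=0$. In both cases $q$ vanishes on a ruling through $z$, which was excluded.

Hence $\theta^h$ and $\theta^M$ lie on one line through the origin. By (10),
$$\alpha\ell(p)s=\theta_1^hu_1+\theta_2^hu_2,\qquad\ell(p)s-\lambda d=\theta_1^Mu_1+\theta_2^Mu_2.$$
We have $d\notin\mathbb Rs$. This is assumed in (vi), and in (iv) it follows from $(\delta_1,\delta_2)\ne0$. Therefore $\theta^M\ne0$, so $\theta^h=\nu\theta^M$ for some $\nu$. Comparing the two equations modulo $\mathbb Rs$ gives $\nu=0$. Together with (9), this yields $\alpha=\beta_1=\beta_2=0$. ∎

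### 2.6 Completeness of the list

**Proposition 2.15.** *Every extreme ray $q\in\mathcal N\setminus\mathcal E$ belongs to (iv), (v) or (vi).*

*Proof.* By Proposition 2.9 and Lemma 2.10, $q$ has the form (2) with (6). If $q$ vanishes on a ruling, Lemma 2.6 and extremality give $\gamma\ne1$ and $q=2\lambda_1\langle u(x),v-u(x)\rangle$. This form belongs to (iv).

Assume from now on that $q$ vanishes on no ruling. By Lemma 2.5 it has at most one stationary zero. It has at least one, since otherwise Lemma 2.11 with $U=\emptyset$ would make $q$ a multiple of $x_1x_2$. Call this zero $z$.

The argument repeatedly uses one observation. Since $q$ is extreme and lies outside $\mathcal E$, it cannot dominate on $B$ the form $g$, a nonzero square, or a nonzero form divisible by some $x_i$. Domination away from $z$ will always come from Lemma 2.11.

*Step 1: the case $\lambda=0$.* Here $q(z,\cdot)=0$, so $q$ is nonnegative on the tangent cone of $K$ at $z$. As $q$ is not PSD, this cone is not a half-space. So $z$ lies on a side, say $K_2$, and the cone is $\{x_1\ge0,\ T_z\ge0\}$. Diananda's theorem gives $q=P+\mu x_1T_z$ with $P$ PSD and $\mu>0$.

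Since $P(z)=\ell(z)=0$ and $P|_W=\ell^2|_W$, the form $P$ depends only on $\ell$ and $x_1$. Also $s\ne0$, since otherwise $x_1$ divides $q$. On $B$ we have
$$T_z\ge\sqrt Q-\gamma x_1-x_2=O(x_1^2).$$
If $P$ were positive definite in $(\ell,x_1)$, then $\ell^2$ would be dominated near $z$, and hence on $B$. So $P=\ell_0^2$ with $\ell_0(z)=0$.

Suppose that $\ell_0$ does not change sign on $K_2$. Then $\ell_0\in\operatorname{span}(x_1,T_z)$. On $K\cap\{x_1>0\}$, the ratio $T_z/x_1$ has a finite infimum $\kappa$ and takes all larger values. Thus $q$ is a copositive binary form in $x_1$ and $T_z-\kappa x_1\in K^*$, which puts $q$ in $\mathcal E$.

Hence $\ell_0$ changes sign on $K_2$. Since $\ell_0^2$ is not dominated, its coefficient is minimal, and $q$ belongs to (v).

*Step 2: if $\lambda>0$, there is a tangency.* From now on $\lambda>0$, so Lemma 2.7 applies. Suppose that $z\in K_i$ and that case (a) of that lemma holds. Then $a_i=\lambda v(z)$, so $x_iT_z\in\operatorname{span}(x_i\tau_i,x_1x_2)$. This form is dominated both near $z$ and away from $z$, a contradiction. So $q$ has a tangency $(z,p)$.

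*Step 3: conditions on $r_i$ and $\ell(p)$.* If $r_i>0$, then $z\notin K_i$ and $x_i(p)\ne0$. Moreover, $x_i^2$ is then dominated away from $z$.

Let $s\ne0$. If $r_i>0$, choose $\mu$ so that $\ell+\mu x_i$ vanishes at $p$. It also vanishes at $z$, so its square is dominated on $B$. Likewise $\ell^2$ is dominated if $\ell(p)=0$. Hence $r_1=r_2=0$ and $\ell(p)\ne0$.

Let $s=0$, so that $\ell=0$ by (6). If $r_1r_2>0$, then $z\in\Gamma^\circ$ and $(x_2(z)x_1-x_1(z)x_2)^2$ is dominated. Suppose next that $r_i>0$ and $a_i$ is timelike. On $B$ we have $T_z=O(\tau_i+1)$ and $x_i=x_i^2+x_1x_2$, so $x_iT_z$ is dominated away from $z$. It also satisfies the conditions of Lemma 2.7. Hence $r_1r_2=r_1|a_1|=r_2|a_2|=0$.

*Step 4: some $a_i$ vanishes.* Say $a_2=0$. By (7), $z\notin K_2$. By Step 3, the restriction of $q$ to $\{x_1=0\}$ is a single square $\ell_0^2$. It is nonzero because $x_1$ does not divide $q$.

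Either $\ell_0\in\mathbb Rx_2$, or $\inf_{K_2\cap B}|\ell_0|=0$ by (6). So $\ell_0$ changes sign on $K_2$ or is, up to sign, extreme in $K_2^*$. Extend $\ell_0$ by $\ell_0(z)=0$. The form
$$q-\frac{2\lambda}{x_1(z)}\,x_1T_z$$
has $z$ in its kernel and agrees with $\ell_0^2$ on $\{x_1=0\}$. It therefore equals $\ell_0^2$. As in Step 1, $q$ belongs to (v).

*Step 5: both $a_i$ are nonzero.* If $a_1+a_2$ were lightlike, it would be orthogonal to $a_1$ and $a_2$, and to $s$ by Lemma 2.10. Lemma 2.11 excludes this, so (3) holds.

Let $s=0$. If $\gamma=1$ and $a_1,a_2$ are parallel, then
$$q=2(|a_1|x_1+|a_2|x_2)(\langle u_1,v\rangle-x_1-x_2)+c'x_1x_2.$$
Evaluation at $z_1+z_2$ gives $c'\ge0$, so $q\in\mathcal E$. This is excluded, and therefore $q$ belongs to (iv).

Let $s\ne0$. If some $a_i$ is lightlike, then $\langle s,a_i\rangle=0$. So $s$ is not timelike, and $q$ belongs to (vi).

Finally, let both $a_i$ be timelike. Then $\ell=\langle s,\tilde v\rangle$, and expanding $\langle\tilde v,\tilde v\rangle$ shows that
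$$g-\langle\tilde v,\tilde v\rangle\in\operatorname{span}(x_1\tau_1,\ x_2\tau_2,\ x_1x_2).$$
Whenever $\langle s,s\rangle\ne0$, the form
$$h:=g-\langle\tilde v,\tilde v\rangle+\frac{\langle s,\tilde v\rangle^2}{\langle s,s\rangle}$$
is therefore dominated away from $z$.

If $s$ is timelike, then $0\le g\le h$ on $K$ by the reverse Cauchy–Schwarz inequality. Since $g$ is dominated near $z$ by Lemma 2.7, it is dominated on $B$, a contradiction.

If $d\in\mathbb Rs$, then $\langle s,s\rangle\ne0$ because $\langle s,d\rangle=\ell(p)\ne0$. The kernel of $h-g$ contains $z_1$, $z_2$ and $d$, hence also $z$ and $p$. By Lemma 2.7, $h$ is dominated on $B$, so $q=\lambda h$. But then $z_1$ and $z_2$ are both stationary, a contradiction.

Thus $s$ is not timelike and $d\notin\mathbb Rs$, so $q$ belongs to (vi). ∎

### 2.7 Proof of the main theorem

*Proof of Theorem 2.2.* Propositions 2.4, 2.12 and 2.14, with Lemma 2.13, show that each listed form spans an extreme ray of $\mathcal N$. Propositions 2.4 and 2.15 show that there are no others. The cone $\mathcal N$ is closed, and it is pointed because $K$ has interior points. It is therefore generated by its extreme rays. ∎

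## 3 Characterization of the lifted convex hull

By duality, a symmetric matrix $Y$ with $Y_{00}=1$ lies in $\bar{\mathcal C}(\mathcal S)$ exactly when $q\bullet Y\ge0$ for every form $q$ in Theorem 2.2.

If $\mathcal S$ is convex, then $T_z\ge0$ on $K$ for all $z\in\Gamma$, so family (v) is empty. The inequalities from $\mathcal E$ are the Shor, RLT and SOC-RLT constraints. For the trust region with two crossing cuts, the gap observed in [5] is thus closed by the lifted tangent and tritangent inequalities.

The classification also shows that nothing new happens beyond dimension four. We work in the coordinates of Lemma 2.1. Let $K^{(j)}\subset\mathbb R^{j+1}$ be the cone of that lemma with $n=j$ and the same $\gamma$. Let $\mathcal P_j$ be the set of maps $\Pi(v,x)=(\pi v,x)$, where $\pi$ is a Lorentz transformation preserving $L$, followed by projection onto the first $j-1$ coordinates. Each $\Pi\in\mathcal P_j$ maps $K$ onto $K^{(j)}$.

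**Theorem 3.1.** *Let $n\ge4$. Every extreme ray of $\mathcal N$ other than $g$ has rank at most five, and*
$$\mathcal K(K)=\bigl\{Y\ \big|\ g\bullet Y\ge0,\ \ \Pi Y\Pi^\top\in\mathcal K(K^{(4)})\ \text{ for all }\Pi\in\mathcal P_4\bigr\}.$$
*For the quarter ball, rank five is attained, and the identity fails if $4$ is replaced by $3$.*

*Proof.* The inclusion $\subseteq$ is immediate. Let $q$ be an extreme ray other than $g$. By Theorem 2.2, $q$ depends on $v$ only through its products with at most three vectors. These vectors lie in a three-dimensional subspace containing a timelike vector. In (iv) and (vi) the timelike vector is $a_1+a_2$, and in the other families there is room to add one.

Such a subspace has signature $(1,2)$. So $q=q'\circ\Pi$ for some $\Pi\in\mathcal P_4$ and some form $q'$ nonnegative on $K^{(4)}$. This gives the rank bound. It also gives $q\bullet Y=q'\bullet\Pi Y\Pi^\top\ge0$ for every $Y$ in the right-hand side, and duality proves $\supseteq$.

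For the quarter ball, let $\mathcal R$ consist of the nonnegative multiples of $g$ and the members of $\mathcal N$ of rank at most four. This set meets a compact base of $\mathcal N$ in a compact set, so its conic hull is closed. The extreme ray $q_*$ of Section 2.1 has rank five and is not in $\mathcal R$. It is therefore not in the conic hull of $\mathcal R$. A separating matrix $Y$ satisfies all the constraints with $3$ in place of $4$, but $q_*\bullet Y<0$. ∎

## 4 Conclusion

We have determined the extreme nonnegative quadratics on every compact set defined by one quadratic inequality and two crossing linear inequalities. The result extends the classification of [1] from a single planar set to all such sets in all dimensions. It yields a complete inequality description of the lifted convex hull and reduces that description to dimension four.

The proof uses the presence of exactly two cuts in Proposition 2.9, where the zeros occupy at most three slices. Sets with more cuts, and nonconvex sets whose two cuts do not cross, are not covered here.
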